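# WHEN DOES A TABLE SUPPORT A LOW-RANK REVISION? A SHARP THRESHOLD FROM GRADIENT DISAGREEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tabular foundation model can be specialized to one table by training a low-rank adapter. DrTab decides whether to do so by weighing the table's gradient against the disagreement between its slices. However, its guarantee covers only the first step, and it does not say how many rows a correction needs. We address both questions for wide layers and a fixed context. Let $\theta$ be the operator norm of the population gradient, and let $\rho$ be the spectral radius of a linear map defined by the covariance of the per-row gradients. We first show that a disagreement discount with coefficient one certifies the gain of all adapters simultaneously, whatever optimizer produced them. When the gradient has low effective rank and $(1+\varepsilon)\rho/\theta^2$ rows are available, the same statistics estimate $\theta$, find a revision that recovers an explicit fraction of the ideal gain, and forecast that fraction before any update. The covariance is unknown, and the gradient entries may be dependent. Conversely, for every Kronecker covariance of large stable rank, no method can guarantee a nonvanishing fraction from $(1-\varepsilon)\rho/\theta^2$ rows. The threshold remains attainable in polynomial time when the gradients have only two moments. The usual cosine between two slices fails in this regime: low-rank training drives it from $0$ to $3/5$ on pure noise.

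## 1 INTRODUCTION

Tabular foundation models (TFMs) predict new labels from labeled rows supplied in context (Hollmann et al., 2025). Fine-tuning on the target table helps on some tasks and hurts on others (Rubachev et al., 2025; Tanna et al., 2026).

DrTab (Anonymous, 2027) tries to tell these cases apart from the table itself. It trains a LoRA adapter (Hu et al., 2021) while the predicted gain exceeds a discount for disagreement between slices of the table. Its theorem guarantees that the first step helps if the observed gradient is longer than its error. The discount is heuristic, and reliability in later rounds is left open. Behind both issues lies one question: *When does a table contain enough evidence for a low-rank correction, and can gradient disagreement recognize that point?*

The difficulty is that a low-rank adapter searches for a direction. This lets it use a signal much shorter than the gradient error, which the one-step theorem cannot see. It also lets it find noise on which the slices appear to agree. Moreover, gradient noise has an unknown covariance that couples the entries of the weight matrix.

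We identify the threshold as $n=\rho/\theta^2$ rows. For a $p\times p$ layer with white noise this is $p/\theta^2$, whereas the signal at the LoRA initialization exceeds its error only when $n\gtrsim p^2/\theta^2$. Theorem 1 gives a discount that is valid for every adapter. Theorem 2 shows that it certifies a gain everywhere above the threshold, and constructs the revision. Theorem 3 gives a matching lower bound for Kronecker covariances. Theorem 4 attains the threshold with no moment assumption beyond the second.

These results also advance low-rank matrix estimation. Earlier methods that reach this type of threshold assume independent entries (Ding et al., 2020; Stephan & Massoulié, 2022), or isotropic and light-tailed noise (Bandeira et al., 2024). To our knowledge, Theorem 4 is the first to allow dependence, anisotropy, unknown covariance, and heavy tails together.

## 2 Preliminaries

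**Task-time adaptation.** Fix a pretrained model, a context, and a weight matrix of size $p_1\times p_2$. Put $d=p_1+p_2$. Several layers can be stacked block-diagonally. Let $F(\Delta)$ be the expected loss on a fresh query after adding $\Delta$ to this matrix.

We observe $n$ i.i.d. rows, independent of the context. Their loss gradients at $\Delta=0$ are $X_1,\dots,X_n$, with sample mean $G$ and expectation $M$. Write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and set $\theta=\|M\|$. As in DrTab, we assume smoothness of the population loss but not convexity:

$$F(\Delta)\le F(0)+\langle M,\Delta\rangle+\tfrac L2\|\Delta\|_F^2. \tag{1}$$

If $M$ were known, a rank-one revision would gain at least $\theta^2/(2L)$. We call this the *ideal gain*.

**Gradient noise.** A tilde denotes the symmetric dilation $\widetilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. With $N=\widetilde X_1-\widetilde M$, define

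$$\Phi(Z)=\mathbb E[NZN],\qquad \rho=\|\mathbb E[N\otimes N]\|,\qquad \sigma^2=\|\Phi(I)\|,\qquad v^2=\sup_{\|Z\|_F=1}\mathbb E\langle Z,N\rangle^2. \tag{2}$$

The map $\Phi$ is self-adjoint for the Frobenius inner product, and $\rho$ is both its norm and its spectral radius. We assume $0<\sigma<\infty$.

For example, suppose $X_1-M$ has the *Kronecker covariance* of $P^{1/2}\Xi Q^{1/2}$, where $\Xi$ has independent standard Gaussian entries. Then

$$\Phi(\operatorname{diag}(Z_1,Z_2))=\operatorname{diag}\big(\operatorname{tr}(QZ_2)P,\ \operatorname{tr}(PZ_1)Q\big),\qquad \rho=\|P\|_F\|Q\|_F. \tag{3}$$

**Assumptions.** Fix constants $c,\varepsilon\in(0,1)$ and $r,\Gamma\ge1$. Each theorem names the conditions it uses.

- **(A1) Spread noise.** $v\le d^{-c}\sigma$.
- **(A2) No dominant row.** Either $\|N\|\le d^{-c}\sigma\sqrt n$ almost surely, or $N$ is Gaussian and $n\ge d^{2c}$.
- **(A3) Low effective rank and bounded anisotropy.** $\|M\|_*\le r\theta$, and $\|\Phi^j(I)\|\le\Gamma\rho^j$ for all $j\ge1$.

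The noise conditions in (A1) and (A3) hold, for instance, in (3) when $\|P\|,\|Q\|\le1$ and both traces are of order $d$. They impose no product structure in general.

Unless stated otherwise, limits are as $d\to\infty$, uniformly over $n$ and the row distribution. The letter $C$ denotes constants that depend only on $c,\varepsilon,r,\Gamma$. Appendix A contains the proofs, and Appendix B discusses earlier work.

## 3 Diagnosis and Revision from Gradient Disagreement

### 3.1 Diagnose: A Discount Valid in Every Round

**Disagreement at an adapter.** For a LoRA increment $\Delta=BA$, stack the factors as $Y=\binom{B}{A^\top}$. The gradient of $\langle X_i,BA\rangle$ with respect to $Y$ is $\widetilde X_iY$. Define

$$D=\frac1{n(n-1)}\sum_{i=1}^n(\widetilde X_i-\widetilde G)^2,\qquad V(Y)=\langle Y,DY\rangle,\qquad \zeta=\frac{\|D\|^{1/2}}{\log d}.$$

The quantity $V(Y)$ is DrTab's disagreement statistic for these gradients, averaged over partitions into equal slices. The *discounted headroom* is

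$$\widehat{\mathcal H}(B,A)=\underbrace{-\langle G,BA\rangle}_{\text{predicted gain}}-\underbrace{\tfrac L2\|BA\|_F^2}_{\text{local cost}}-\underbrace{\|Y\|_F\sqrt{V(Y)}}_{\text{discount}}-\zeta\|Y\|_F^2. \tag{4}$$

This follows the form of DrTab's headroom score. Here the discount is charged on both factors rather than on the latest step, and all row gradients are taken at the pretrained weights.

**Theorem 1 (Uniform validity of the discount).** *Assume (A1) and (A2). With probability $1-o(1)$, simultaneously for all factors $B,A$ of every rank,*

$$F(0)-F(BA)\ge\widehat{\mathcal H}(B,A).$$

Theorem 1 covers any optimizer and any number of rounds on the same table. It places no condition on $M$. Since every factorization is allowed, one may use the factorization of $\Delta$ with the smallest discount.

### 3.2 Revise: Reaching the Threshold

**A disagreement-corrected direction.** The identity $2\|Y\|_F\sqrt V=\inf_{t>0}(t\|Y\|_F^2+V/t)$ turns the search for positive headroom into a family of eigenvalue problems. Set

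$$\psi(t)=\lambda_{\max}(\widetilde G-D/t)-t,\qquad \widehat\theta=\sup\{t>0:\psi(t)\ge\zeta\}, \tag{5}$$

with $\sup\varnothing=0$. If $\widehat\theta=0$, keep the frozen model. Otherwise put $\widehat t=(1-1/\sqrt{\log d})\,\widehat\theta$, and let $w=\binom ba$ be a unit leading eigenvector of $\widetilde G-D/\widehat t$. Define

$$\widehat\mu=\widehat\theta-\frac{V(w)}{\widehat\theta},\qquad \widehat\Delta=-\frac{\widehat\mu}{L}\,2ba^\top. \tag{6}$$

This procedure needs only the row gradients and $L$.

To state its gain, let $u$ be a unit leading eigenvector of $\widetilde M$. When $n\theta^2>\rho$, put

$$\alpha=\sum_{j\ge0}\frac{u^\top\Phi^j(I)u}{(n\theta^2)^j},\qquad \bar\alpha=1+\frac{\Gamma\rho}{n\theta^2-\rho}.$$

Under (A3), $1\le\alpha\le\bar\alpha$.

**Theorem 2 (Diagnosis and correction above the threshold).** *Assume (A1)–(A3). With probability $1-o(1)$, we have $\widehat\theta\le\theta$. If $n\theta^2\ge(1+\varepsilon)\rho$, then with probability $1-o(1)$ also*

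$$\widehat\theta\ge\Big(1-\frac C{\log d}\Big)\theta,\qquad \langle M,2ba^\top\rangle=\widehat\mu+o(\theta),\qquad \widehat\mu\ge\frac\theta\alpha-o(\theta). \tag{7}$$

*On this event,*

$$F(0)-F(\widehat\Delta)\ge\frac{\widehat\mu^2-o(\theta^2)}{2L}\ge\Big(\frac1{\alpha^2}-o(1)\Big)\frac{\theta^2}{2L}, \tag{8}$$

*and some rank-one adapter has $\widehat{\mathcal H}\ge\theta^2/(CL)$.*

The diagnosis separates two quantities. The estimate $\widehat\theta$ measures the correction that exists, and $\widehat\mu$ measures the part that this revision obtains from the table.

For a square layer with white Gaussian noise, the recovered fraction is $\alpha^{-2}=(1-\rho/(n\theta^2))^2$. For a rank-one signal, this equals the fraction achieved by optimal singular-value shrinkage (Gavish & Donoho, 2017). Theorem 2 achieves it without being told that the noise is white.

### 3.3 Re-read: Changing the Context

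The results concern the context used for diagnosis. Suppose the revised model is deployed with another context, such as the whole table, whose population loss satisfies (1) with gradient $M'$. Theorem 1 still holds after subtracting $\frac12\|M'-M\|\,\|Y\|_F^2$, because $\|BA\|_*\le\frac12\|Y\|_F^2$. Only the operator norm of the discrepancy matters. We do not bound that discrepancy here.

## 4 Sharpness and Scope

We now ask three questions. **(RQ1)** Can any method use fewer rows? **(RQ2)** Would a simpler diagnostic suffice? **(RQ3)** Does the threshold survive heavy tails?

### 4.1 RQ1: Can Any Method Use Fewer Rows?

Consider the row loss $\langle X,\Delta\rangle+\frac L2\|\Delta\|_F^2$, where

$$X=M+P^{1/2}\Xi Q^{1/2},\qquad P,Q\succ0. \tag{9}$$

A method may know $P$, $Q$, and $\theta$, and it observes each row's entire loss function.

**Theorem 3 (No correction below the threshold).** *For every $P,Q$ and $\theta>0$ with $n\theta^2\le(1-\varepsilon)\rho$, there is a distribution over rank-one matrices $M$ of norm $\theta$ with the following properties. Every test between this distribution and $M=0$ has error probabilities summing to at least $\sqrt\varepsilon/2$. Every revision $\widehat\Delta$, of any rank, satisfies*

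$$\mathbb E\big[F(0)-F(\widehat\Delta)\big]\le C\Big(\frac{\|P\|\,\|Q\|}{\|P\|_F\|Q\|_F}\Big)^{1/2}\frac{\theta^2}{2L}.$$

The recovered fraction vanishes as the stable ranks grow. Theorems 2 and 3 therefore locate the threshold, including its constant, for each Kronecker covariance satisfying our assumptions. For other covariances we prove only that $(1+\varepsilon)\rho/\theta^2$ rows suffice.

### 4.2 RQ2: Would a Simpler Diagnostic Suffice?

**The two-slice cosine is uninformative near the threshold.** DrTab also monitors the cosine between slice gradients.

**Proposition 1 (LoRA creates agreement from noise).** *In (9), let $P=Q=I_p$, let $n$ be even, and let $M$ have rank at most one with $\theta=O(\sqrt{p/n})$. Train a rank-one adapter by full-batch gradient descent with step size $\gamma\sqrt{n/p}$, for fixed $\gamma>0$. Start from $B=0$ and $A=\kappa z^\top$, with $z$ standard Gaussian. As $\kappa\to0$ and then $p\to\infty$, the cosine between the factor gradients of the two half-tables at step $t$ converges in probability to a number $c_t$ independent of $M$. Moreover, $c_0=0$ and $\lim_{t\to\infty}c_t=3/5$.*

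Thus the cosine starts at zero on correctable tasks. It later rises toward $3/5$ even when $M=0$ and every nonzero revision hurts.

**The coefficient of the discount must be one.** In the same model, $D\approx(p/n)I$ under (A2). The norm $\|G\|$ is asymptotic to $2\sqrt{p/n}$ at $M=0$, and to $\theta+p/(n\theta)$ above the threshold (Benaych-Georges & Nadakuditi, 2012). A coefficient below one in (4) would therefore certify pure noise. A coefficient above one would reject every adapter on an interval of correctable signal strengths.

**The leading gradient direction can be arbitrarily worse.** With small initialization, LoRA aligns with the leading singular vectors of $G$ (Zhang et al., 2025). For every integer $q\ge2$, Appendix A.4 gives a task on which that direction has population slope at most $(\sqrt{3/q}+o(1))\theta$. On the same task, the direction in (6) has slope at least $\theta/6$.

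### 4.3 RQ3: Does the Threshold Survive Heavy Tails?

Condition (A2) is restrictive for small tables. If each row gradient is an outer product of two independent standard Gaussian vectors of comparable dimensions, its norm is of order $d$, while $\sigma^2$ is of order $d$. The bound in (A2) then excludes $n\asymp d$.

We remove (A2) by measuring agreement among many slices. Form $K+1$ disjoint slices of $\lfloor n/(K+1)\rfloor$ rows, with mean gradients $G_0,\dots,G_K$. For odd $\ell\le K$, define

$$U=\operatorname*{average}_{k_1,\dots,k_\ell\in\{1,\dots,K\}\text{ distinct}}G_{k_1}G_{k_2}^\top G_{k_3}\cdots G_{k_\ell}. \tag{10}$$

For $\ell=1$, the statistic $\langle G_0,U\rangle$ is ordinary gradient agreement. Let $Z$ be a best rank-$R$ approximation of $U/\|U\|_F$, with $Z=0$ if $U=0$. Set $\widehat\Delta=-\langle G_0,Z\rangle Z/L$.

**Theorem 4 (The threshold under two moments).** *Assume (A1), (A3), $n\ge\log^2d$, and $n\theta^2\ge(1+\varepsilon)\rho$. One can choose $\ell,K\le C\log d$ and $R\le C$, using only $d,c,\varepsilon,r,\Gamma$, so that*

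$$\langle G_0,U\rangle_+^{1/(\ell+1)}=(1+o(1))\theta$$

*with probability $1-o(1)$, and for all large $d$,*

$$\mathbb E\big[F(0)-F(\widehat\Delta)\big]\ge\frac{1-\varepsilon}{\bar\alpha^2}\,\frac{\theta^2}{2L}.$$

*The estimate and the revision are computable in time polynomial in $n$ and $d$.*

All distributional assumptions of Theorem 4 concern the mean and covariance of one row's gradient.

## 5 Conclusion

For wide layers with spread noise and a gradient of low effective rank, a table supports a low-rank correction once it has slightly more than $\rho/\theta^2$ rows. For Kronecker noise, no smaller constant suffices. Gradient disagreement recognizes this point, selects the direction, and sets the step size.

The analysis has limits. It keeps the context fixed and separate from the diagnostic rows, and its gain guarantees concern the leading singular direction. The upper bounds are asymptotic in the width, and the running-time exponent in Theorem 4 grows as $\varepsilon$ decreases. We report no experiments. Complementary contexts and the optimal threshold for general covariances remain open.

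## A Mathematical Support

For $Z\succeq0$, the definitions in (2) give

$$\|\Phi(Z)\|\le v^2\operatorname{tr}Z,\qquad \operatorname{tr}\Phi(Z)\le\sigma^2\operatorname{tr}Z,\qquad \|\Phi(Z)\|_F\le v\sigma\operatorname{tr}Z. \tag{11}$$

The first bound follows from $x^\top\Phi(yy^\top)x=\mathbb E(x^\top Ny)^2$. The third follows from the first two.

### A.1 The free model and the uniform discount

Write $\bar N=\widetilde G-\widetilde M$, $S=\Phi(I)/n$, and $\tau=\sigma/\sqrt n$. Choose symmetric matrices $E_j$ such that $\sum_jg_jE_j$, with independent standard Gaussians $g_j$, has the covariance of $\bar N$.

Let $l_j$ be the left creation operators on the full Fock space, with vacuum vector $\Omega$. They raise tensor degree by one and satisfy $l_i^*l_j=\delta_{ij}$. Set $\Lambda=\sum_jE_j\otimes l_j$, and identify a matrix $Z$ with $Z\otimes1$. Then

$$\Lambda^*Z\Lambda=\Phi(Z)/n,\qquad t+S/t-\Lambda-\Lambda^*=(t-\Lambda)^*(t-\Lambda)/t. \tag{12}$$

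We use the following consequence of the spectral universality theorem of Brailovskaya & van Handel (2024) and the two-sided spectral bound of Bandeira et al. (2024).

**Fact 1.** *Let $\bar N$ be a sum of independent centered symmetric $d\times d$ matrices of norm at most $R_0$. Alternatively, let $\bar N$ be centered Gaussian and set $R_0=0$. Put $\tau^2=\|\mathbb E\bar N^2\|$, and let $v_0^2$ be the norm of the covariance of $\bar N$. For every deterministic symmetric $Z_0$ and $x\ge\max(1,\log d)$, with probability at least $1-2de^{-x}$,*

$$\big|\lambda_{\max}(Z_0+\bar N)-\lambda_{\max}(Z_0+\Lambda+\Lambda^*)\big|\le C_0x\big(\sqrt{v_0\tau}+v_0+R_0^{1/3}\tau^{2/3}+R_0\big),$$

*where $C_0$ is universal.*

Put $\eta=d^{-c/4}$. Under (A1) and (A2), $v_0,R_0\le d^{-c}\tau$. For large $d$, the error in Fact 1 is therefore at most $\eta\tau$ with probability at least $1-2d^{-10}$.

Next, (A2) implies $n\ge d^{2c}$. With $N_i=\widetilde X_i-\widetilde M$,

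$$D=\frac1{n(n-1)}\sum_iN_i^2-\frac{\bar N^2}{n-1}.$$

Apply the matrix Bernstein inequality (Tropp, 2012), in its subexponential form in the Gaussian case. With probability $1-o(1)$, it gives $\|\bar N\|\le C\tau\log d$ and $\|n^{-2}\sum_iN_i^2-S\|\le d^{-c}\tau^2\log^Cd$. Hence

$$\|D-S\|\le\eta^2\tau^2. \tag{13}$$

In particular, $\zeta=(1+o(1))\tau/\log d$, which is much larger than $\eta\tau$.

**Lemma 1 (Noise is dominated by disagreement).** *Assume (A1) and (A2). Let $\Pi$ be deterministic, with $0\preceq\Pi\preceq I$ and $\|\Pi\|_F^2\le r$. With probability $1-o(1)$,*

$$\bar N\preceq t(I-\Pi)+D/t+C\eta\tau I\qquad\text{for all }t>0. \tag{14}$$

*Proof.* By (12),

$$t+S/t-\Lambda-\Lambda^*\succeq(t-\Lambda)^*\Pi(t-\Lambda)/t\succeq t\Pi-\Pi\Lambda-\Lambda^*\Pi.$$

Also $\|\Pi\Lambda\|^2=\|\Phi(\Pi^2)\|/n\le rv^2/n$ by (11). Thus

$$\Lambda+\Lambda^*-t(I-\Pi)-S/t\preceq2\sqrt r\,d^{-c}\tau.$$

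Apply Fact 1 on a geometric grid in $[\eta\tau,\tau/\eta]$ that contains the endpoints and has ratio at most $1+\eta^2$. At most $d$ points are needed. Together with (13), a union bound proves (14) on the grid.

Let $H(t)=t(I-\Pi)+D/t$. Between neighboring grid points, $H$ changes by at most $C\eta^2(t+\tau^2/t)\le C\eta\tau$. For $t<\eta\tau$, we have $H(\eta\tau)\preceq H(t)+\eta\tau I$. For $t>\tau/\eta$, we have $H(\tau/\eta)\preceq H(t)+2\eta\tau I$. This extends (14) to all $t$. □

**Proof of Theorem 1.** Take $\Pi=0$ in Lemma 1 and optimize over $t$. For all $Y$,

$$\langle G-M,BA\rangle=\tfrac12\langle Y,\bar NY\rangle\le\|Y\|_F\sqrt{V(Y)}+\zeta\|Y\|_F^2.$$

The matrix $D$ is block-diagonal, so replacing $B$ by $-B$ leaves the right side unchanged. The same bound therefore holds for $\langle M-G,BA\rangle$. Substitute it into (1). □

### A.2 Correction above the threshold

**Proof of Theorem 2.** Let $\widetilde M_+$ be the positive part of $\widetilde M$. Apply Lemma 1 with $\Pi=\widetilde M_+/\theta$, or with $\Pi=0$ if $\theta=0$. This gives

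$$\widetilde G-D/t-tI\preceq\widetilde M-t\Pi+C\eta\tau I\qquad(t>0). \tag{15}$$

For $t\ge\theta$, the right side is at most $C\eta\tau I$. Hence $\psi(t)<\zeta$ there, and $\widehat\theta\le\theta$.

Now suppose $n\theta^2\ge(1+\varepsilon)\rho$, and rescale the loss so that $\theta=1$. Then $\tau^2\le\Gamma$.

**A test vector.** Fix $t_0=(1+\varepsilon)^{-1/4}$. For $t\in[t_0,1]$, define

$$\xi=\sum_{j\ge0}t^{-j}\Lambda^j(u\otimes\Omega).$$

The terms have different tensor degrees, so they are orthogonal. By (12) and (A3),

$$\|\xi\|^2=\alpha(t):=\sum_{j\ge0}\frac{u^\top\Phi^j(I)u}{(nt^2)^j}\le C.$$

The same geometric bound shows that $\alpha(t)$ is $C$-Lipschitz on $[t_0,1]$, with $\alpha(1)=\alpha$.

We have $\xi=u\otimes\Omega+\Lambda\xi/t$, and $\Lambda\xi$ has no vacuum component. Therefore $\|(t-\Lambda)\xi\|^2=t^2$, and by (11) and (12),

$$\langle\xi,\widetilde M\xi\rangle=1+\frac{\langle\xi,\Phi(\widetilde M)\xi\rangle}{nt^2}\ge1-Cd^{-2c}.$$

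It follows from (12) that

$$\lambda_{\max}(\widetilde M-S/t+\Lambda+\Lambda^*)-t\ge\frac{1-t}{\alpha(t)}-Cd^{-2c}.$$

Apply Fact 1 on a grid of spacing $\eta$, and use (13). Since $\psi$ is $C$-Lipschitz on $[t_0,1]$, with probability $1-o(1)$,

$$\psi(t)\ge\frac{1-t}{\alpha(t)}-C\eta\qquad(t_0\le t\le1). \tag{16}$$

As $\zeta\le C/\log d$, this proves $\widehat\theta\ge1-C/\log d$.

**The population slope.** Put $h=1/\sqrt{\log d}$, so that $h\le1-\widehat t\le Ch$. Write

$$\mu=w^\top\widetilde Mw=\langle M,2ba^\top\rangle,\qquad \mu_+=w^\top\widetilde M_+w,\qquad s^2=V(w).$$

Then $\mu\le\mu_+\le1$. Evaluating (15) at $w$ and using (16),

$$0\le\frac{1-\widehat t}{\alpha(\widehat t)}-C\eta\le\psi(\widehat t)\le\mu-\widehat t\mu_++C\eta\le(1-\widehat t)\mu+C\eta. \tag{17}$$

Since $\eta=o(h)$, this yields $\mu\ge1/\alpha-o(1)$. It also yields $\mu_+-\mu=O(h)$ and $\psi(\widehat t)=O(h)$.

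**The forecast.** Consider

$$\chi(t)=t(1-\mu_+)+s^2/t-w^\top\bar Nw.$$

Lemma 1 gives $\chi(t)\ge-C\eta$ for all $t>0$. By (17),

$$\chi(\widehat t)=\mu-\widehat t\mu_+-\psi(\widehat t)=O(h).$$

The second derivative of $\chi$ is bounded on $[1/2,2]$. Taylor expansion at $\widehat t\pm\sqrt h$ therefore gives $|\chi'(\widehat t)|\le C\sqrt h$. Since $\chi'(t)=1-\mu_+-s^2/t^2$, we obtain

$$\mu=1-s^2+o(1)=\widehat\mu+o(1).$$

This proves (7). Because $\|2ba^\top\|_F\le1$, inequality (1) gives a gain of at least $(\widehat\mu\mu-\widehat\mu^2/2)/L$. This proves (8).

**Positive headroom.** We have $w^\top\widetilde Gw=\psi(\widehat t)+\widehat t+s^2/\widehat t=1+s^2+o(1)$. Also $1-s\ge1/(2\alpha)-o(1)$. For $Y=\sqrt\kappa\binom{-b}{a}$,

$$\widehat{\mathcal H}\ge\kappa\big(\tfrac12(1-s)^2-o(1)\big)-L\kappa^2/8.$$

Maximizing over $\kappa$ gives at least $(1-o(1))/(32\alpha^4L)$. □

### A.3 The lower bound

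**Proof of Theorem 3.** Work in eigenbases of $P$ and $Q$. Take $M=\theta xy^\top$, where

$$x_i=\pm P_{ii}/\|P\|_F,\qquad y_j=\pm Q_{jj}/\|Q\|_F,$$

with independent uniform signs. Both vectors have unit norm.

Let $\mathcal L_{x,y}$ be the likelihood ratio of the sample against $M=0$, and let $\mathcal L$ be its average over the signs. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under $M=0$ and under the mixture. Put $\lambda=n\theta^2/\rho$. For an independent copy $(x',y')$,

$$\mathbb E_0[\mathcal L_{x,y}\mathcal L_{x',y'}]=\exp\big(n\theta^2(x^\top P^{-1}x')(y^\top Q^{-1}y')\big)=e^{\lambda T_1T_2}.$$

Here $T_1$ and $T_2$ are independent Rademacher sums of variance one. Both are $1$-sub-Gaussian, so for $0\le z<1$,

$$\mathbb Ee^{zT_1T_2}\le\mathbb Ee^{z^2T_1^2/2}\le(1-z^2)^{-1/2}. \tag{18}$$

Thus $\mathbb E_1\mathcal L=\mathbb E_0\mathcal L^2\le\varepsilon^{-1/2}$. By Jensen's inequality, the error probabilities of any test sum to at least

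$$\mathbb E_0\min(1,\mathcal L)\ge\mathbb E_1\frac1{1+\mathcal L}\ge\frac1{1+\varepsilon^{-1/2}}\ge\frac{\sqrt\varepsilon}2.$$

Let $\bar M$ be the posterior mean of $M$. The conditional expected gain of any revision is at most $\|\bar M\|_F^2/(2L)\le\theta\|\bar M\|_F/(2L)$. Furthermore,

$$\mathbb E_1\|\bar M\|_F=\theta\,\mathbb E_0\big\|\mathbb E_{x,y}[xy^\top\mathcal L_{x,y}]\big\|_F\le\theta\Big(\mathbb E\big[\langle x,x'\rangle\langle y,y'\rangle e^{\lambda T_1T_2}\big]\Big)^{1/2}.$$

Apply Hölder's inequality with exponent $1+\varepsilon$ on the exponential, which (18) controls. By Khintchine's inequality, each fixed $L^k$ norm of $\langle x,x'\rangle$ is $O(\|P\|/\|P\|_F)$. The same holds for $\langle y,y'\rangle$ with $Q$. This proves the bound. □

### A.4 Simpler diagnostics

**Proof of Proposition 1.** Measure gradients in units of $\sqrt{p/n}$. The quadratic term contributes $O(\kappa^3)$ to each factor gradient. Hence, as $\kappa\to0$, the rescaled iterates converge to

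$$Y_t=(I-\gamma\widetilde G)^t\binom0z.$$

The half-table gradients converge to $(\widetilde G\pm\widetilde H)Y_t$. Here $H$ is half the difference of the two half-table means. It is independent of $(G,z)$ and has independent $\mathcal N(0,1/p)$ entries. Conditioning on $(G,z)$ gives, in probability,

$$\|\widetilde HY_t\|^2=(1+o(1))\|Y_t\|^2,\qquad \langle\widetilde GY_t,\widetilde HY_t\rangle=o(\|Y_t\|^2).$$

The odd moments $Y_0^\top\widetilde G^kY_0/\|Y_0\|^2$ vanish. By the Marchenko–Pastur law, the even moments converge to those of the semicircle law $\nu$ on $[-2,2]$. A bounded rank-one perturbation does not change these limits. Hence

$$c_t=\frac{e_t-1}{e_t+1},\qquad e_t=\frac{\int x^2(1-\gamma x)^{2t}\,d\nu}{\int(1-\gamma x)^{2t}\,d\nu}.$$

We have $e_0=1$. As $t\to\infty$, the weight concentrates at $x=-2$, so $e_t\to4$. □

**The leading gradient direction.** Fix $q\ge2$, and let $q^2$ divide $p$. In (9), take $P=I_p$. Let $Q$ be diagonal, with $p/q^2$ entries equal to $q$ and the rest equal to one. Take $M=\theta xy^\top$ with unit vectors $x,y$, where $Qy=y$, $n=p$, and $\theta^2=2$.

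By (3), $p\le\rho\le\sqrt2p$, and

$$\Phi(I)=\operatorname{diag}\big((\operatorname{tr}Q)I,\ pQ\big),\qquad \Phi^2(I)=\operatorname{diag}\big(\rho^2I,\ p(\operatorname{tr}Q)Q\big),\qquad \Phi^3(I)=\rho^2\Phi(I).$$

Thus (A1)–(A3) hold with $\Gamma=2q$, and $u^\top\Phi^j(I)u\le2\rho^j$. This gives $\alpha\le3+2\sqrt2<6$.

On the other hand, $\|G\|^2\ge q-o(1)$ and $\|Gy\|^2=3+o(1)$ in probability. The leading right singular vector of $G$ has overlap at most $\|Gy\|/\|G\|\le\sqrt{3/q}+o(1)$ with $y$.

### A.5 Agreement along many slices

**Proof of Theorem 4.** Rescale so that $\theta=1$, and put $\delta=v\sigma/\rho\le\Gamma d^{-c}$. Let $\ell$ be the least odd integer with $(1+\varepsilon/2)^\ell\ge d^2$. Let $K$ be a large constant multiple of $\ell$, and set

$$n_0=\lfloor n/(K+1)\rfloor,\qquad n'=(K-\ell)n_0,\qquad q=\rho/n'.$$

Since $n\ge\log^2d$, the multiple can be chosen to make $n'/n$ as close to one as we wish. In particular, we take $q\le(1+\varepsilon/2)^{-1}$.

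**Expansion by noise positions.** Write each dilated slice gradient as $\widetilde M$ plus noise. Expanding (10) gives

$$\widetilde U=\sum_{J\subseteq[\ell]}U_J,$$

where $U_J$ has noise in the positions $J$ and $\widetilde M$ elsewhere. For $|J|=m$, let $W_J(N_1,\dots,N_m)$ denote the corresponding ordered product. For independent copies $N_i$ of $N$, sets $J,J'$ of size $m$, and a permutation $\pi\in S_m$, put

$$T(J,J',\pi)=\mathbb E\big\langle W_J(N_1,\dots,N_m),\,W_{J'}(N_{\pi(1)},\dots,N_{\pi(m)})\big\rangle.$$

The slice noises are independent and centered. Hence $\mathbb E\langle U_J,U_{J'}\rangle=0$ if $|J|\ne|J'|$, and otherwise

$$\mathbb E\langle U_J,U_{J'}\rangle=\omega_m\sum_{\pi\in S_m}T(J,J',\pi),\qquad \omega_m=\frac{(K-m)!}{K!\,n_0^m}\le(n')^{-m}. \tag{19}$$

**The identity pairing.** Suppose $J\ne[\ell]$. Let $g$ be the number of maximal runs of noise factors that lie between two factors $\widetilde M$. Compute $\mathbb E[W_JW_J^\top]$ from the right. A run of $j$ noise factors applies $\Phi^j$, and a run of $e$ signal factors applies $Z\mapsto\widetilde M^eZ\widetilde M^e$.

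The rightmost signal run, together with the $j\ge0$ noise factors after it, gives a matrix of trace at most $\Gamma\rho^j\|\widetilde M\|_F^2$. For each internal noise run, (11) gives

$$\operatorname{tr}\big(\widetilde M^e\Phi^j(Z)\widetilde M^e\big)\le\|\widetilde M\|_F\,\rho^{j-1}\|\Phi(Z)\|_F\le C\delta\rho^j\operatorname{tr}Z.$$

An initial run of $j$ noise factors multiplies the trace by at most $\Gamma\rho^j$. If instead $J=[\ell]$, the trace is $\operatorname{tr}\Phi^\ell(I)\le d\rho^\ell$. By Cauchy–Schwarz, for every $\pi$,

$$|T(J,J,\pi)|\le T(J,J,\mathrm{id})\le\beta_J\rho^m,\qquad \beta_J=\begin{cases}C(C\delta)^g,&J\ne[\ell],\\ d,&J=[\ell].\end{cases} \tag{20}$$

**Turning points make a pairing small.** Regard the covariance $\mathbb E[N_{ij}N_{kl}]$ as a tensor with four indices. Split the indices into inputs and outputs to obtain a linear operator.

If one input comes from each of the pairs $(i,j)$ and $(k,l)$, the operator has norm $\rho$, because $N$ is symmetric. If there is exactly one input or exactly one output, its norm is at most $v\sigma=\delta\rho$. Indeed, for a unit vector $x$,

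$$\sum_j\big\|\mathbb E[(Nx)_jN]\big\|_F^2\le v^2\sum_j\mathbb E(Nx)_j^2\le v^2\sigma^2. \tag{21}$$

Write $T(J,J,\pi)$ as a sum over $d^2$ matrix entries. Each summand is a contraction of $m$ covariance tensors along two paths. The first path visits the tensors in the order $1,\dots,m$, and the second in the order $\pi(1),\dots,\pi(m)$. The edges carry powers of $\widetilde M$, and the four path ends carry vectors. All of these have norm at most one.

Contract the tensors in the order $1,\dots,m$. At each tensor, treat edges from earlier tensors as inputs and edges to later tensors as outputs. A path end may be treated as either, and we choose it opposite to the other index on the same path. Each step applies one of the operators above, tensored with an identity. The contraction is therefore bounded by the product of their norms.

The first path always supplies one input and one output. So does the second, except at a *turning point*, meaning an interior local maximum or minimum of the sequence $\pi$. At a turning point, (21) applies. Relabeling the noises also shows that $T(J,J,\pi)=T(J,J,\pi^{-1})$. Let $s(\pi)$ be the larger of the numbers of turning points of $\pi$ and $\pi^{-1}$. We conclude that

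$$|T(J,J,\pi)|\le d^2\rho^m\delta^{s(\pi)}. \tag{22}$$

**Counting permutations.** The number of $\pi\in S_m$ with $s(\pi)\le s$ is at most

$$\min\big\{2^{s+1}(s+1)^m,\ 4^{s+1}(m+1)^{(s+1)^2}\big\}. \tag{23}$$

For the first bound, divide the positions into $s+1$ intervals, possibly empty, on which $\pi$ is monotone. The direction of each interval and the interval to which each value belongs determine $\pi$.

For the second, also divide the values into $s+1$ intervals on which $\pi^{-1}$ is monotone. Record all directions and the number of points $(i,\pi(i))$ in each cell of the resulting grid. The counts determine the interval lengths. Monotonicity then determines the positions and the values in each cell, and how they are matched.

Since $m\le C\log d$ and $\delta\le\Gamma d^{-c}$, there is a constant $s_0$ such that, for large $d$,

$$\sum_{s>s_0}2^{s+1}(s+1)^m\delta^{s/2}\le d^{-3}.$$

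For $s(\pi)\le s_0$, use (20) and the second count in (23). For larger $s(\pi)$, use the geometric mean of (20) and (22), with the first count. Equation (19) gives

$$\mathbb E\|U_J\|_F^2\le q^m\big(C(m+1)^C\beta_J+d^{-2}\beta_J^{1/2}\big). \tag{24}$$

**The surviving terms.** For $J=[\ell]$, the bound (24) is $o(1)$, since $q^\ell\le d^{-2}$. At most $\ell^{2g+2}$ sets have $g$ internal runs. By the triangle inequality, the sets with $g\ge1$ contribute an $L^2$ norm of at most

$$C\sum_{g\ge1}\ell^{2g+2}(C\delta)^{g/4}=o(1).$$

Each remaining set consists of $i$ initial and $j$ final positions. Denote its term by $U_{i,j}$. By (24), these terms are summable in $L^2$, uniformly in $d$. It therefore suffices to study $m=i+j$ bounded by a fixed constant, and then let that constant grow.

The second moments used below depend only on the covariance of $N$, so we may compute them with Gaussian noises. For these, $\mathbb E\|N\|^2\le C\sigma^2\log d\le C\rho\log d$ (Tropp, 2012).

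Consider two remaining sets of size $m$, with $i$ and $i'$ initial positions. Put $e=\ell-m$. Their pairing equals $\mathbb E\operatorname{tr}(\widetilde M^eW_{\rm L}\widetilde M^eW_{\rm R})$, where

$$W_{\rm L}=N_i\cdots N_1N_{\pi(1)}\cdots N_{\pi(i')},\qquad W_{\rm R}=N_{\pi(i'+1)}\cdots N_{\pi(m)}N_m\cdots N_{i+1}.$$

Expand both powers of $\widetilde M$ in eigenvectors. This gives a combination of terms $\mathbb E[(x^\top W_{\rm L}y)(y^\top W_{\rm R}x)]$, with unit vectors $x,y$ and total absolute weight at most $4r^2$. Unless $i=i'$ and $\pi=\mathrm{id}$, one of two cases holds.

1. *Some noise occurs in both products.* Integrate that noise first. By the definition of $v$, the result is at most $v^2$ times the product of the other noises' squared norms.
2. *No noise occurs in both products.* Then $i=i'$, and $\pi$ has an inversion within one of its two blocks. Two noises therefore occur in the order $N_k,N_l,N_k,N_l$ within one product. Integrate these first. Their two tensors are joined by three edges, and each has one remaining index, which is paired with a vector. By (21), the result is at most $(v\sigma)^2$ times the product of the other noises' squared norms.

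In both cases the pairing is at most $d^{-2c}(C\log d)^m\rho^m=o(\rho^m)$.

Let $a_*=\frac12\operatorname{tr}\widetilde M^{\ell+1}$, so $1\le a_*\le r$. For large $d$, we have $2e\ge\ell+1$. The identity pairing is then

$$\operatorname{tr}\big(\Phi^i(I)\widetilde M^e\Phi^j(I)\widetilde M^e\big)\le2a_*\|\Phi^i(I)\|\,\|\Phi^j(I)\|.$$

Sum over $i,j$ using (19), and recall that $\|\widetilde U\|_F^2=2\|U\|_F^2$. We obtain

$$\mathbb E\|U\|_F^2\le a_*\alpha_q^2+o(1),\qquad \alpha_q=1+\frac{\Gamma q}{1-q}. \tag{25}$$

For fixed $m\ge1$, integrating one noise first also gives

$$\mathbb E\langle\widetilde M,W_J\rangle^2\le Cv^2(C\rho\log d)^{m-1}=o(\rho^m).$$

Expanding as in (19) and applying Cauchy–Schwarz, we get $\mathbb E\langle\widetilde M,U_{i,j}\rangle^2=o(1)$ whenever $i+j\ge1$. Consequently,

$$\mathbb E\langle M,U\rangle=a_*,\qquad \operatorname{Var}\langle M,U\rangle=o(1). \tag{26}$$

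**Diagnosis and revision.** The slice $G_0$ is independent of $U$. Its variance in any unit direction is at most $v^2/n_0=o(1)$. By (25) and (26), $\langle G_0,U\rangle=a_*+o(1)$ in probability. Taking the $(\ell+1)$-th root proves the first claim.

By Cauchy–Schwarz and $a_*\ge1$,

$$\mathbb E\frac{\langle M,U\rangle^2}{\|U\|_F^2}\ge\frac{a_*^2}{\mathbb E\|U\|_F^2}\ge\alpha_q^{-2}-o(1).$$

Truncation to rank $R$ changes $U/\|U\|_F$ by at most $R^{-1/2}$ in operator norm. Thus $\mu=\langle M,Z\rangle$ satisfies

$$\mathbb E\mu^2\ge\alpha_q^{-2}-2r^2R^{-1/2}-o(1).$$

Put $\widehat\mu=\langle G_0,Z\rangle$. Since $\|Z\|_F\le1$, inequality (1) gives

$$F(0)-F(\widehat\Delta)\ge\frac{\mu^2-(\widehat\mu-\mu)^2}{2L},\qquad \mathbb E(\widehat\mu-\mu)^2=o(1).$$

We have $\bar\alpha\le1+\Gamma/\varepsilon$, and $\alpha_q\to\bar\alpha$ uniformly as $n'/n\to1$. Choosing the constants $K/\ell$ and $R$ large proves the gain bound.

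Finally, the sum of products over all orderings of a set of slices obeys a recursion on the last slice. Dynamic programming over subsets therefore computes $U$ with $O(K2^K)$ matrix products, which is polynomial in $d$. □

## B Related Work

**Diagnosing task-time adaptation.** DrTab supplies the question and the form of the score (4). Stopping rules based on gradient variance or disagreement go back to Mahsereci et al. (2017) and Forouzesh & Thiran (2021). Kong & Valiant (2018) estimate the achievable loss of linear models from products over distinct samples, a device we use in (10). Zhang et al. (2025) show that LoRA aligns with the singular subspaces of the first full gradient. Our results concern the regime in which those subspaces are substantially affected by noise.

**Thresholds for low-rank estimation.** For white noise, the threshold and the optimal shrinkage are classical (Benaych-Georges & Nadakuditi, 2012; Gavish & Donoho, 2017). For independent entries, $\rho$ reduces to the spectral radius of the variance profile, which governs the non-backtracking analysis of Stephan & Massoulié (2022). The matrix $t^2I-t\widetilde G+D$ behind (5) is an analogue of the Bethe Hessian of Saade et al. (2014), with disagreement in place of vertex degrees. Related diagonal corrections for known variance profiles appear in Pak et al. (2023), Mergny et al. (2024), and Bandeira et al. (2024). The last paper also treats the uncorrected leading eigenvector under dependent isotropic noise. Zhang & Mondelli (2024) study known Kronecker covariances with isotropically random signals. Theorem 2 allows unknown, dependent, anisotropic noise and a fixed signal. Theorem 3 applies the standard second-moment method (Perry et al., 2018) to a prior adapted to the covariance.

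**Proof techniques.** Theorems 1 and 2 rest on the theory of Bandeira et al. (2023; 2024) and Brailovskaya & van Handel (2024). The free inequality behind Lemma 1 with $\Pi=0$ also follows from Lehner's (1999) formula. Theorem 4 does not use Fact 1. Its estimator is inspired by the self-avoiding walks of Hopkins & Steurer (2017) and Ding et al. (2020), whose analyses rely on independent entries. Our walks avoid repeated slices instead of repeated coordinates. The smallness of a single crossing is familiar from Bandeira et al. (2023). The turning-point bound (22), combined with the count (23), is what lets us sum all pairings at logarithmic length without losing the threshold constant.
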